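# Fixed Points and Interpolation over the Reals with Uninterpreted Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order logic over the ordered reals with uninterpreted unary predicates is decidable, whereas its monadic second-order extension is not. We characterize two decidable logics between them, with predicates ranging over arbitrary sets of reals. The first adds monadic least fixed points with first-order parameters. We prove that it is decidable, has Craig interpolation, and expresses exactly the monadic second-order properties that are invariant under back-and-forth equivalence. The second adds quantifiers over finite sets. We prove that it is the least extension of first-order logic with interpolation over the reals. It also describes exactly those automata on linear orderings that can be complemented over the reals. Decidability and interpolation persist when difference constraints between integer variables are allowed.

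## 1 Introduction

Verification tools need more from a logic than a satisfiability test. They use recursive definitions to describe reachability, and interpolants to eliminate auxiliary symbols. Procedures based on automata also need to complement them.

Boigelot, Fontaine and Vergain [2] proved that quantified formulas with unary predicates, order on the reals, and difference constraints on the integers are decidable. They reduce this fragment to the theorem of Burgess and Gurevich [4], and propose to decide it with automata on linear orderings [3]. However, the fragment has no recursion and lacks interpolation, and these automata are not closed under complement [1].

Over $\mathbb N$, monadic second-order logic (MSO) solves all three problems. It is decidable, equivalent to automata, and equivalent to a fixed-point logic that is the least extension of temporal logic with interpolation [11]. Over $\mathbb R$, MSO is undecidable [13, 21]. Manthe [18] recovered decidability by restricting all sets to be Borel, but uninterpreted predicates are arbitrary. In their presence, quantifying over countable sets is already undecidable under the continuum hypothesis [21, Theorem 7.2].

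We determine what replaces MSO over the reals. Let FP and FIN extend first-order logic over $(\mathbb R,<)$ with unary predicates by monadic fixed points and by quantifiers over finite sets, respectively. We prove the following in ZFC.

1. Satisfiability is decidable for FP, as it is for FIN.
2. FP expresses exactly the MSO properties invariant under back-and-forth equivalence.
3. FP and FIN both have Craig interpolation.
4. A property is expressible in FIN if and only if it and its complement are both first-order definable with existentially quantified auxiliary unary predicates.

The last three results are the main ones. They are counterparts, for the real line, of theorems on trees and transition systems by Janin and Walukiewicz [14], D'Agostino and Hollenberg [9], and Rabin [20]. Those theorems belong to settings in which MSO translates into automata, which fails here.

The closest earlier work is that of Colcombet and Sreejith [7], who characterize restricted set quantifiers on countable orderings using the algebras of [5]. We borrow their induction on Green's relations with local witnesses, and our Lemma 8 is a real-line form of their identities. Our condensation argument and our terms go back to [4, 17, 21]. The greatest fixed point that we use resembles the tangle operator of [10], which Goldblatt and Hodkinson [12] studied in topological spaces.

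The new ingredient is Proposition 1. The existential MSO type of a predicate depends on which Cantor sets it contains, and FP cannot detect these. We therefore modify the structure in finitely many definable steps, each of which can only enlarge that type, until the type becomes definable.

Section 2 fixes the definitions. Sections 3 to 6 prove the four results in order.

## 2 Preliminaries

### 2.1 Order with Unary Predicates

Formulas are interpreted in structures $(\mathbb R,<,P_1,\dots,P_n)$ with arbitrary $P_i\subseteq\mathbb R$. A *property* is a class of such structures. We write FO for first-order logic in this signature, called UF1·RO in [2].

**FIN.** This logic adds quantifiers over finite sets. It is also known as weak MSO.

*Example:* FIN expresses that $P$ is finite and of even size.

**FP.** This logic adds the least solutions of finite systems $X_i=\{x\mid\varphi_i(x,X_1,\dots,X_k)\}$, where the $X_j$ occur positively. The $\varphi_i$ may have other free variables, and the construction may be nested and negated. Greatest solutions are available by duality.

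*Example:* The greatest solution of $X=\{x\mid P(x)\text{ and }x\text{ is a limit point of }X\}$ is the largest subset of $P$ without isolated points.

**MSO.** This logic quantifies over all sets, and contains both previous logics.

Two labelled orderings are *back-and-forth equivalent* if they admit a nonempty family of finite partial isomorphisms in which every map can be extended to any further element of either side. A property is *invariant* if it does not distinguish equivalent structures. Sentences of FIN and FP do not distinguish equivalent orderings, whatever their cardinalities. This follows by induction on formulas and on the stages of fixed points.

*Example:* The MSO property "$P$ contains a Cantor set" is not invariant, since the rationals and the irrationals give equivalent structures.

### 2.2 Words and Valuations

A *word* is a map from a nonempty interval of $\mathbb R$ to a finite alphabet, up to isomorphism. Its *shape* is one of the five order types of intervals. We count singletons among the *closed* words. A structure is an open word. The product $uv$ is defined when exactly one of the two facing ends is closed. A half-open word has infinite powers $u^\omega=uu\cdots$ and $u^{\omega^*}=\cdots uu$. We use mirror images of definitions and statements freely.

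The *cuts* of $\mathbb R$ are $\pm\infty$ and the positions $x^-,x^+$ just before and just after each real $x$. They form a complete ordering in which each cut is a limit from one side only. The interval between cuts $\alpha<\beta$ is written $\langle\alpha,\beta\rangle$. Cuts and sets of cuts are easily coded by reals and sets of reals.

A *factorization* of a word is a partition into intervals. When one is fixed, we call its factors *atoms*, and we call an interval a *segment* if it is a union of atoms. We then consider only the cuts that split no atom. A family of segments *accumulates* at $\delta$ if every neighbourhood of $\delta$ contains both ends of a member that does not have $\delta$ as an end.

A *valuation* is a map $h$ from words onto a finite partially ordered set of *values* such that:

- words with comparable values have the same shape;
- if $v$ results from $u$ by replacing each factor $u_i$ of a factorization by a word $v_i$ with $h(u_i)\le h(v_i)$, then $h(u)\le h(v)$.

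The order is equality unless stated otherwise. The values, together with a zero for undefined products, form a finite semigroup $M$. Infinite powers are well defined on half-open values. By the composition theorems [16, 21], the shape together with the MSO type, or the FIN type, of a fixed quantifier rank is a valuation. A valuation *recognizes* a property if membership depends only on the value.

A factorization is *dense* if it has no first factor, no last factor, and no two adjacent factors. Its factors are then closed and uncountably many, so some are singletons. It is *$K$-dense* if $K$ is the set of values of its factors and each of these values occurs between any two factors. A word with such a factorization is also called $K$-dense. Every dense factorization has a $K$-dense segment for some $K$: take an open segment whose set of factor values is minimal.

**Lemma 1.** *Fix a factorized word and call some segments good. Suppose that the following are good: atoms, subsegments of good segments, unions of two adjacent good segments, and unions of increasing sequences of good segments with a common end. If the whole word is not good, then some segment has a $K$-dense factorization into maximal good segments.*

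*Proof.* The union of all good segments containing a given atom is good. Hence the maximal good segments form a factorization. It has at least two factors and no two adjacent ones, so it is dense between any two of them. ∎

A valuation is *uniform* if, for each $K$, all $K$-dense words have the same value.

**Lemma 2.** *The valuations given by FIN types are uniform. Every invariant MSO property is recognized by a uniform valuation.*

*Proof.* Two $K$-dense words become back-and-forth equivalent when each factor is replaced by a fixed representative of its value. A valuation is therefore uniform if it identifies equivalent words. This proves the first claim.

Let $L$ be invariant and defined in MSO with rank $q$. For non-singleton words $u,v$ of the same shape, put $u\approx v$ if replacing any family of disjoint occurrences of $u$ by $v$ never changes membership in $L$. Each letter forms its own class. Words with the same shape and $q$-type are related, so there are finitely many classes.

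To check the substitution condition, suppose that $u_i\approx v_i$ for all $i$, inside any surrounding word. First replace all these factors by representatives of their shapes and $q$-types. Only finitely many pairs $(u_i,v_i)$ remain, and they can be exchanged one pair at a time.

Finally, substituting equivalent words produces equivalent words. Since $L$ is invariant, $\approx$ identifies equivalent words. ∎

## 3 Decidability of FP

**Theorem 1.** *Satisfiability over $\mathbb R$ is decidable for FP and for FIN.*

*Terms* are built from letters by products, infinite powers, and shuffles, subject to the restrictions on shapes. A shuffle applies to finitely many closed terms, one of which is a letter.

A term denotes both a real word and a countable word. In the countable word, a shuffle places copies of its arguments densely along $\mathbb Q$. The real word also puts the chosen letter at every irrational position. By induction, the two denotations are back-and-forth equivalent.

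**Lemma 3.** *For a uniform valuation, every value is the value of the real word of a term.*

*Proof.* Take singletons as atoms. Call an interval good if all its subintervals have values of terms. Lemma 1 applies, since Ramsey's theorem writes the value of an infinite product as $se^\omega$, where $s$ and $e$ are values of finite subproducts.

Suppose that an interval has a $K$-dense factorization into maximal good intervals. Each of its subintervals consists of at most two parts of factors and at most one $K$-dense word. By uniformity, the latter has the value of a shuffle. The interval is thus good, contradicting maximality. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, a sentence is satisfiable if and only if it holds in the countable word of some open term. Translate it into MSO, with rank $q$. On countable words, the $q$-types of products, infinite powers and shuffles are computable from the $q$-types of their arguments [5, 21]. A finite saturation therefore computes all pairs (shape, $q$-type) of terms. ∎

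## 4 Expressive Completeness of FP

**Theorem 2.** *A property is definable in FP if and only if it is definable in MSO and invariant.*

We prove a statement about ordered valuations that will also give interpolation. Write $s\le_{\mathcal J}s'$ if $s\in M^1s'M^1$, where $M^1$ is $M$ with an identity added. Let $e$ be an open value and $K$ a set of closed values. The pair $(e,K)$ is *balanced* if $kek=k$ for some $k\in K$ and
$$eme=(em)^\omega=(me)^{\omega^*}=e\qquad\text{for all }m\in K.\tag{1}$$
Consider two conditions on $h$.

- **(D)** For every $K$ and every $K$-dense word $p$, some value $s\le_{\mathcal J}h(p)$ satisfies $h(u)\le s$ for all $K$-dense words $u$.
- **(P)** If $(e,K)$ is balanced and $p$ is $K$-dense, some value $s\le_{\mathcal J}h(p)$ satisfies $e\le s$.

**Proposition 1.** *If $h$ satisfies (D), there is an FP-definable map $F$ from words on $\mathbb R$ to values such that $h(w)\le F(w)$. If $h$ also satisfies (P), then $F$ can be chosen FIN-definable.*

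A uniform valuation satisfies (D). When its order is equality, we obtain $F=h$. Theorem 2 thus follows from Lemma 2 and Proposition 1, which we now prove.

### 4.1 Evaluating Limits

We use Green's relations $\mathcal R,\mathcal L,\mathcal J$ and the following facts about finite semigroups [19].

- If $st\mathrel{\mathcal J}s$, then $st\mathrel{\mathcal R}s$.
- Within a $\mathcal J$-class, every $\mathcal R$-class meets every $\mathcal L$-class. These intersections have equal sizes, and those containing an idempotent are groups.
- If $e$ is idempotent and $s\mathrel{\mathcal L}e$, there is an idempotent $f\mathrel{\mathcal R}s$. For each such $f$, some $s'$ satisfies $ss'=f$ and $s's=e$.

In the last situation, with $e\ne0$, we have $f^\omega=se^\omega$ and $e^\omega=s'f^\omega$. Hence $f^\omega$ depends only on the $\mathcal R$-class $R$ of $f$, and we denote it by $R^\omega$. Moreover, its $\mathcal L$-class depends only on the $\mathcal J$-class of $f$.

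For a nonzero $\mathcal J$-class $J$, fix an idempotent $f\in J$ and put $\lambda_J=f^\omega$ and $\rho_J=f^{\omega^*}$. If there is no idempotent, both are $0$. A set $K$ of closed values is *$J$-compatible* if it meets $J$ and $\lambda_Jm\rho_J\in J$ for all $m\in K$.

In a factorized word, let $\delta$ be a limit from the left. We call $\langle\gamma,\delta\rangle$ an *$\omega$-segment of class $R$* if:

- $h\langle\gamma,\gamma'\rangle\in R$ for all $\gamma'<\delta$ close enough to $\delta$; and
- segments with values in the $\mathcal J$-class of $R$ accumulate at $\delta$.

**Lemma 4.**

*(a) If $\delta$ is a limit from the left, then $\langle\gamma,\delta\rangle$ is an $\omega$-segment for all $\gamma$ close to $\delta$. An $\omega$-segment of class $R$ has value $R^\omega$.*

*(b) If a segment has value $s\in J$, and its subsegments with values in $J$ accumulate at its right end, then $s\mathrel{\mathcal L}\lambda_J$.*

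*(c) If $\lambda_J\in J$, an element of $J$ is determined by its $\mathcal R$-class and its $\mathcal L$-class.*

*(d) If $K$ is $J$-compatible, there is a unique $e_J$ with $\rho_J\mathrel{\mathcal R}e_J\mathrel{\mathcal L}\lambda_J$, and $(e_J,K)$ is balanced.*

*Proof.* (a) Ramsey's theorem gives cuts $\delta_0<\delta_1<\cdots$ converging to $\delta$ such that all $\langle\delta_i,\delta_j\rangle$ have the same idempotent value $e$. For $\gamma\ge\delta_0$, the values $h\langle\gamma,\gamma'\rangle$ are eventually $\mathcal J$-equivalent to $e$, and thus lie in one $\mathcal R$-class.

For any $\omega$-segment of class $R$ ending at $\delta$, the definition forces $e$ into the $\mathcal J$-class of $R$. For large $i$, the value $s=h\langle\gamma,\delta_i\rangle\in R$ satisfies $se=s$. Hence $s\mathrel{\mathcal L}e$, and the segment has value $se^\omega=R^\omega$.

(b) A short suffix is an $\omega$-segment of some class $R\subseteq J$. Its value lies in $J$, so $s\mathrel{\mathcal L}R^\omega\mathrel{\mathcal L}\lambda_J$.

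(c) Since $f^\omega=ff^\omega\in J$, we have $f=f^\omega x$ for some $x\in M^1$. Let $z$ belong to the group containing $f$. Some power of $z$ is $f$, so $z^\omega=f^\omega$ and $zf^\omega=f^\omega$. Thus $z=zf=f$, and the group is trivial.

(d) Compatibility gives $\lambda_J,\rho_J\in J$. Hence $e=e_J$ exists, is open, and is unique by (c). For $m\in K$, the element $eme$ is $\mathcal J$-equivalent to $\lambda_Jm\rho_J$, so it equals $e$ by (c). Then $em$ is an idempotent of $J$. Its $\omega$-power is $\mathcal L$-equivalent to $\lambda_J$ and has prefix $e$, so it equals $e$. Finally, for $k\in K\cap J$, the equality $ekeke=e$ gives $kek\in J$, whence $kek=k$. ∎

### 4.2 Guessing Values

The proof descends through the ideals $I$ of $M$. At stage $I$, each word $w$ on $\mathbb R$ is associated with a factorized word $w'$ on $\mathbb R$ such that $h(w)\le h(w')$. We require the following data about $w'$ to be definable *in $w$*, by formulas independent of $w$:

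- the atoms and their values;
- for each $s\notin I$, the segments of value $s$.

For $I=M$, take $w'=w$ with singleton atoms. For $I=\{0\}$, the map $F(w)=h(w')$ is as required.

For the inductive step, let $J\ne\{0\}$ be a maximal $\mathcal J$-class of $I$. We pass to the ideal $Z=I\setminus J$. Call a segment of $w'$ *low* if its value lies in $I$, and *high* otherwise.

A cut is *deep* if low segments accumulate at it. A segment *sees* this cut if its own low subsegments do so. The deep cuts form a closed set. They therefore determine a coarser factorization, whose factors we call *cells*.

**Lemma 5.** *There is a definable map $g$ from segments to $M$ that agrees with $h$ on segments that see no deep cut and on segments whose value is outside $Z$.*

*Proof.* Call a segment *basic* if it is an atom, or an $\omega$- or $\omega^*$-segment whose class is outside $I$. Basic segments and their values are definable by Lemma 4(a).

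A segment $\langle\alpha,\beta\rangle$ that sees no deep cut is a finite product of basic segments. Indeed, consider the supremum of the cuts up to $\beta$ that are reachable from $\alpha$ by such products. Lemma 4(a) shows that it is reached. If it were below $\beta$, we could append an atom or a basic $\omega^*$-segment.

The value of this product is definable in FIN, by guessing finitely many cuts labelled with the values of prefixes. It is definable in FP as a reachability relation with parameter $\alpha$.

Now suppose that $\langle\alpha,\beta\rangle$ sees a deep cut and has its value outside $Z$, hence in $J$. By Lemma 4(b,c), it suffices to find the $\mathcal R$- and $\mathcal L$-classes of this value. Let $\delta$ be the least deep cut that the segment sees.

- If $\delta$ is a limit from the left, take $\gamma<\delta$ close to $\delta$. Then $\langle\alpha,\gamma\rangle$ is low and sees no deep cut. Its value is known and has the required $\mathcal R$-class.
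- Otherwise, $\langle\alpha,\delta\rangle$ is empty or sees no deep cut. Let $s\in M^1$ be its value. By Lemma 4(b), the required $\mathcal R$-class is that of $s\rho_J$.

The $\mathcal L$-class is found symmetrically. Apply this recipe to every segment that sees a deep cut, and put $g=0$ when it does not specify a unique element of $J$. ∎

### 4.3 Checking the Guess

A segment is *clean* if the following conditions hold within it.

1. No $g$-value lies in $Z$, and neither does the product of the $g$-values of two adjacent segments.
2. Whenever a segment satisfies the definition of an $\omega$-segment of class $R$, with $g$ in place of $h$, the value $R^\omega$ is defined and outside $Z$. The mirror condition also holds.
3. If a closed segment with $g$-value $m$ lies strictly inside and has two deep ends, then $\lambda_Jm\rho_J\notin Z$.

Cleanliness is definable and passes to subsegments. By Lemmas 4 and 5, a segment whose value is outside $Z$ is clean. The next lemma describes how the converse can fail.

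**Lemma 6.** *A clean segment with value in $Z$ contains a segment $p$, with value in $Z$, that has a $K$-dense factorization into segments with values outside $Z$. The ends of these factors are deep. Moreover, either the factors are cells or $K$ is $J$-compatible.*

*Proof.* Call a subsegment good if its value is outside $Z$. Conditions 1 and 2, with Lemmas 4(a) and 5, give the hypotheses of Lemma 1. Take the resulting segment $p$.

By maximality, every segment containing two factors of $p$ has its value in $Z$. Hence the ends of the factors are deep. If all factors are high, they have no deep cut inside and are cells. Otherwise $K$ meets $J$, and condition 3 gives compatibility. ∎

In particular, a clean cell has its value outside $Z$, so $g$ is correct on it.

### 4.4 Raising Values

Call $K$ *bad* if some $K$-dense word has its value in $Z$. Call it *critical* if it is bad and $J$-compatible. These notions do not depend on $w$.

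A *band* is a maximal open segment whose factorization into cells is $K$-dense for some $K$, with all these cells clean. Two overlapping segments of this kind have the same $K$, so distinct bands are disjoint. Bands and their sets $K$ are definable.

We shall *mark* a definable family of disjoint segments. Each becomes an atom, and its content is replaced by a word whose value is at least as large, lies in $Z$, and is definable. This can only increase $h(w')$.

A segment of the new factorization either contains a marked segment, and has its value in $Z$, or is *untouched*. It remains to define which untouched segments have values outside $Z$, because $g$ then supplies those values.

We always mark the bands whose set $K$ is bad. Condition (D) gives their new values. There are now two cases.

**Case 1: some set is critical, and $e_J\le e'$ for a value $e'\in Z$.** We mark two further kinds of segments.

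First, mark all remaining bands. Such a band has its value outside $Z$ and sees both its ends as deep cuts. Its value is therefore $e_J$, which we raise to $e'$.

Second, mark every clean cell that sees a deep cut and lies in no band. Say that it sees its left end. Its value $s$ is then $\mathcal R$-equivalent to $e_J$. For $m$ in a critical set, $e_Jm$ is an idempotent of this $\mathcal R$-class. Hence
$$s=e_Jms\le e'ms\in Z,$$
and we use $e'ms$ as the new value.

We claim that an untouched segment has its value outside $Z$ exactly when it is clean. Otherwise, take $p$ from Lemma 6. It is a union of clean cells. If two of them are adjacent, one sees their common deep cut and was marked. If not, part of $p$ lies in a band, which was marked. Both alternatives are impossible.

**Case 2: otherwise.** We mark nothing more. A *$K$-web* in a segment is a nonempty set $X$ of cuts strictly inside it with the following property: for every $m\in K$, the closed segments with $g$-value $m$ and both ends in $X$ accumulate at every member of $X$. This condition is monotone in $X$, so a greatest fixed point expresses that a $K$-web exists.

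We claim that an untouched segment has its value outside $Z$ exactly when it is clean and contains no $K$-web with $K$ critical.

Suppose that it is clean with value in $Z$, and take $p$ and $K$ from Lemma 6. The set $K$ is bad. The factors cannot be cells, since $p$ would then lie in a marked band. So $K$ is critical, and the ends of the factors form a $K$-web.

Conversely, suppose that its value is outside $Z$ and that it contains a $K$-web $X$ with $K$ critical. Call an open segment with both ends in $X$ a *hole*. Start with one hole. In round $n$, choose in each remaining hole finitely many disjoint closed segments with ends in $X$. Make them realize all values in $K$, and include one within distance $1/n$ of each end of the hole. What remains consists of new holes.

After all rounds, the chosen segments and the components of the remainder form a dense factorization, in which every value in $K$ occurs densely. It has a $K'$-dense segment $p'$ with $K'\supseteq K$. Since $K$ meets $J$, Lemma 4(b) gives $h(p')=e_J$.

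Take a $K$-dense word with value in $Z$, and $k\in K$ with $ke_Jk=k$. Replace each of its factors $u$ of value $k$ by $up'u$. The result is $K'$-dense and has the same value, so $K'$ is bad. Condition (D) now gives a value in $Z$ above $h(p')=e_J$. This contradicts the assumption of Case 2 and proves the claim.

The inductive step is complete for FP. Under (P), the existence of a critical set puts us in Case 1, by Lemma 4(d). Webs are then never needed, and all definitions can be written in FIN. This proves Proposition 1 and Theorem 2. ∎

## 5 Interpolation for FP and FIN

**Theorem 3.** *Let $\varphi,\psi$ be two sentences of FP, or two sentences of FIN, such that $\varphi\Rightarrow\psi$ is valid over $\mathbb R$. One can compute a sentence $\theta$ of the same logic, using only their shared predicates, such that $\varphi\Rightarrow\theta$ and $\theta\Rightarrow\psi$ are valid over $\mathbb R$.*

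### 5.1 Hiding Predicates

Choose a uniform valuation $h$ recognizing both sentences. For FP, take the product of two valuations from Lemma 2. For FIN, take FIN types of sufficient rank.

If $u$ is a word over the shared predicates, an *expansion* of $u$ also interprets the other predicates. Put
$$t(u)=\{h(\tilde u)\mid\tilde u\text{ is an expansion of }u\}.$$
Ordered by inclusion, $t$ is a valuation, because factors can be expanded independently. We show below that it satisfies (D), and also (P) in the case of FIN.

Given this, take $F$ from Proposition 1. Let $\theta$ say that $F(w)$ contains an $h$-value satisfying $\varphi$. Since $t(w)\subseteq F(w)$, the sentence $\varphi$ implies $\theta$.

Suppose that $w$ satisfies $\theta$ and has an expansion violating $\psi$. The value $F(w)$ is $t(v)$ for an actual word $v$. This word has one expansion satisfying $\varphi$ and another violating $\psi$. Combining their private predicates contradicts the validity of $\varphi\Rightarrow\psi$.

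An interpolant therefore exists, and Theorem 1 allows us to find one by enumeration.

### 5.2 Bounding Dense Words

**Lemma 7.** *The valuation $t$ satisfies (D).*

*Proof.* Fix a word $p$ that is $K$-dense for $t$. We construct a $K$-dense word $r$ with the largest possible $t$-value.

*Construction.* A *pattern* is a set $\Pi\subseteq K\cup K^2$ that contains a pair and the value of a singleton. We need a map $\kappa:\mathbb R\to K$ that takes every value densely, and takes values of non-singleton words only countably often. Moreover, for each pattern $\Pi$, every open interval should have a dense factorization such that:

- each factor is a point $x$ with $\kappa(x)\in\Pi$, or an interval $[x,y]$ with $(\kappa(x),\kappa(y))\in\Pi$;
- every element of $\Pi$ occurs between any two factors.

Choose pairwise disjoint Cantor sets, one inside each rational interval for each pattern. The closed bounded gaps and the two-sided limit points of a Cantor set form a dense factorization. Split the gaps into dense classes indexed by the pairs in $\Pi$, and colour their endpoints accordingly. Colour the two-sided points densely by $\Pi\cap K$, using one singleton value for all but countably many. The remaining reals are dense, and we colour them in the same way by $K$.

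To factorize a given open interval, take Cantor sets for $\Pi$ in a $\mathbb Z$-indexed sequence of disjoint subintervals approaching both ends. In the $i$-th set choose gaps $G_i<G_i'$ carrying one fixed pair. Keep the factors between them, and merge everything from $G_i'$ through $G_{i+1}$ into one factor. This gives the required factorization.

Obtain $r$ by replacing each point $x$ by an atom of $t$-value $\kappa(x)$.

*Maximality.* Let $S$ be the intersection of the $t$-values of all open segments of $r$. If $s,s'\in S$ and $a\in m\in K$, then $sas'$, $sa(s'a)^\omega$ and its mirror image belong to $S$. Indeed, every open segment can be cut at suitably placed atoms of $t$-value $m$.

Consider an expansion of any $K$-dense word, with its dense factors as atoms. Call a segment good if all its open subsegments have $h$-values in $S$. The preceding closure properties and Ramsey's theorem give the hypotheses of Lemma 1. If the whole word is not good, we obtain a segment with an $H$-dense factorization into maximal good segments, for a set $H$ of $h$-values.

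Each factor is an atom, or consists of two atoms surrounding an open segment with value in $S$. Describe it by the $t$- and $h$-values of those atoms and, when present, that value in $S$. Keeping only the $t$-values turns these descriptions into a pattern, or into $K$ itself if all factors are atoms.

Factorize any open segment of $r$ accordingly. Split each dense class of factors into finitely many dense classes, one for each corresponding description, and expand the factors as described. The result is $H$-dense. By uniformity, the value of $H$-dense words belongs to $S$. Closure under products then makes the segment supplied by Lemma 1 good, a contradiction.

Hence $t(u)\subseteq S$ for every $K$-dense word $u$. In particular, every open segment of $r$ has $t$-value $S$.

*Inserting $p$.* Fix $m\in K$. Any expansion of $r$ has an open segment in which every pair ($t$-value, $h$-value) of an atom that occurs does so densely. Choose two atoms of $t$-value $m$ in this segment. The word $p$ has an expansion with the same dense pairs, and by uniformity it can replace the part between these atoms. Therefore
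$$S\subseteq S\,m\,t(p)\,m\,S.$$
The right-hand side is the value required by (D). ∎

### 5.3 Pumping Nested Limits

Let $u_0$ be an open word, and let $b_1,\dots,b_l$ be closed words, with $l\ge2$ and some $b_i$ a letter. Define $u_{n+1}$ as the $\mathbb Z$-indexed product of copies of
$$u_nb_1u_nb_2\cdots u_nb_l.$$
Let $v_n$ be a shuffle of $b_1,\dots,b_l$ and $b_1u_nb_2$. A copy of some $b_i$ in these constructions is *$N$-visible* if it is not inside a copy of $u_N$. Induction on $n$ gives the following fact, for any valuation.

> $(*)$ Suppose that $u_N$ has value $e$ and that (1) holds for the values of the $b_i$. For $n\ge N$, every open interval of $u_n$ delimited by its ends or by $N$-visible copies has value $e$.

For a balanced pair $(e,K)$ such that $K$-dense words exist, we choose $u_0$ of value $e$. We choose the $b_i$ to represent all of $K$, with $b_1,b_2$ of a value $k$ satisfying $kek=k$. Then every $u_n$ has value $e$, and every $v_n$ is $K$-dense.

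**Lemma 8.** *For each $q$ there is $N$ such that all $u_n,v_n$ with $n\ge N$ have the same FIN type of rank $q$. Consequently, if $(e,K)$ is balanced for a valuation given by FIN types, every $K$-dense word has value $e$.*

*Proof.* Treat first-order quantifiers as quantifiers over singletons. The case $q=0$ is trivial. Suppose that $N$ works for $q$, with common type $\varepsilon$. As the type of the shuffle $v_N$, it satisfies (1) for the types of the $b_i$.

A *packet* is a word $b_iu_Nb_{i+1}u_N\cdots b_{i+j}$, where $j\ge0$ and indices are taken modulo $l$. Let $w$ be $u_n$ or $v_n$, with $n>N$. Every position of $w$ lies in an $N$-visible copy, or in a copy of $u_N$ flanked by two such copies. Any finite set is therefore covered by finitely many disjoint packets. By $(*)$ and the induction hypothesis for $v_n$, the open intervals that remain have type $\varepsilon$.

Conversely, a copy of $u_{N+1}$ contains any prescribed finite sequence of disjoint packets, and the remaining intervals again have type $\varepsilon$.

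A finite set in one of these words can thus be copied, packet by packet, into any other. By composition, the expanded words have the same type of rank $q$. Hence $N+1$ works for $q+1$. The last claim follows by uniformity. ∎

**Lemma 9.** *If $h$ is given by FIN types, then $t$ satisfies (P).*

*Proof.* Let $(e,K)$ be balanced for $t$, let $p$ be $K$-dense, and construct $u_n$ as above. Take $n$ larger than twice the number of $h$-values. Any $a\in e$ is the $h$-value of an expansion of $u_n$.

This expansion contains a copy of some $u_j$, with $j\ge2$, such that this copy and all copies of $u_{j-1}$ and $u_{j-2}$ inside it have values in the same $\mathcal J$-class $J$. Otherwise, we could repeatedly descend at most two levels while moving strictly upwards in $\le_{\mathcal J}$.

By Lemma 4(b,c), all these copies of $u_{j-1}$ have one value $e_0$, with $\rho_J\mathrel{\mathcal R}e_0\mathrel{\mathcal L}\lambda_J$. Let $a_1,\dots,a_l$ be the $h$-values of the $b_i$ in one period of this copy of $u_j$, and put
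$$H=\{a_1,\dots,a_l,\ a_1e_0a_2\}.$$
The last element lies in $J$, and each element occurs between two copies of $u_{j-1}$. Thus $H$ is $J$-compatible, and $(e_0,H)$ is balanced.

Since $a_1e_0a_2\in kek=k$, the word $p$ has an $H$-dense expansion. Its value is $e_0$ by Lemma 8. Substitute it for the copy of $u_{j-1}$ between $b_1$ and $b_2$ in the chosen period.

The $h$-value of the whole word remains $a$. By $(*)$, the underlying word now has $t$-value $e\,k\,t(p)\,k\,e$. As $a$ was arbitrary, $e\subseteq e\,k\,t(p)\,k\,e$, which gives (P). ∎

This completes the proof of Theorem 3.

**Corollary 1.** *Theorems 1 and 3 remain true when FP and FIN include the atoms $x\in\mathbb Z$ and difference constraints, with integer constants, between integer-guarded variables.*

*Proof.* Guarded difference constraints are FO-definable from $<$ and $\mathbb Z$. By [2, Section 3], an FO sentence $A(P)$ says that $P$ is the image of $\mathbb Z$ under an order automorphism of $\mathbb R$. Replace $\mathbb Z$ by $P$, conjoin $A(P)$ to $\varphi$, and treat $P$ as shared. ∎

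## 6 Expressive Completeness of FIN

A property is *existential* if it is defined by $\exists Y_1\dots\exists Y_k\,\varphi$, with unary $Y_i$ and $\varphi$ in FO.

**Theorem 4.** *A property is definable in FIN if and only if both it and its complement are existential.*

*Proof.* If $\exists\bar Y\varphi$ and $\exists\bar Y'\psi$ are complementary, with disjoint auxiliary predicates, an interpolant for $\varphi\Rightarrow\neg\psi$ defines the property.

For the converse, let $h$ be given by FIN types, and take singletons as atoms. We show that the values of all intervals can be coded by unary predicates and checked in FO. This makes every property recognized by $h$ existential.

*Coding.* A map $\sigma$ from pairs $\alpha<\beta$ to $M$ is *additive* if $\sigma(\alpha,\gamma)=\sigma(\alpha,\beta)\sigma(\beta,\gamma)$. Colcombet's theorem [6] assigns to each additive map on a complete ordering a map of its elements to *levels* $1,\dots,N$, where $N$ depends only on $M$. It guarantees that $\sigma$ is constant on the pairs from any set of elements of equal level with no smaller level between them.

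Apply this to $\sigma(\alpha,\beta)=h\langle\alpha,\beta\rangle$. Store the levels, and the values on consecutive cuts, in unary predicates. For other pairs $\alpha<\beta$, let $j$ be the least level strictly between them.

If at most two cuts there have level $j$, split at these cuts and recurse with larger levels. Otherwise, choose one, $\xi$, that is neither first nor last. The value $\sigma(\alpha,\xi)$ depends only on $\alpha$ and $j$, so it can be stored at $\alpha$. Likewise, $\sigma(\xi,\beta)$ can be stored at $\beta$. The recursion has bounded depth, so fixed FO formulas recover $\sigma$.

*Checking.* For each ideal $I$ in the induction of Section 4, we construct an FO condition on $\sigma$. It holds when $\sigma=h$, and it implies that $\sigma$ and $h$ agree wherever either is outside $I$. For $I=M$, nothing is required.

Given the condition for $I$, the deep cuts, the basic segments and their values are FO-definable from $\sigma$. Require that $\sigma$ be additive and correct on basic segments. It is then correct on every segment that sees no deep cut. Hence $g$ and cleanliness are FO-definable.

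By Lemmas 4(d) and 8, no set is critical. By Lemma 6 and uniformity, a segment has its value in $Z$ exactly when it is not clean, or contains a $K$-dense segment of clean cells with $K$ bad. This is an FO condition. Require that $\sigma$ lie in $Z$ on these segments and equal $g$ on all others.

At the last stage, the condition says that $\sigma=h$. ∎

**Corollary 2.** *Over $\mathbb R$ with unary predicates, FIN is the least expressive extension of FO that has Craig interpolation.*

*Proof.* FIN has interpolation by Theorem 3. By Theorem 4, each FIN property is, up to equivalence, the only interpolant of some valid FO implication. ∎

**Corollary 3.** *Among words indexed by $\mathbb R$, a language and its complement are both accepted by automata on linear orderings if and only if the language is definable in FIN.*

*Proof.* A run labels the cuts subject to FO conditions, so accepted languages are existential. Conversely, FO translates into temporal logic over $\mathbb R$ [15], which translates into these automata [8]. They are closed under projection. ∎

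## 7 Conclusion

Over the reals with arbitrary unary predicates, we obtain the chain
$$\mathrm{FO}\subsetneq\mathrm{FIN}\subsetneq\mathrm{FP}\subsetneq\mathrm{MSO}.$$
The middle inclusion follows from Theorem 2. The three examples of Section 2.1 show strictness. For the second, apply Lemma 8 with $P$ empty on $u_0$ and true on the letters $b_1,b_2$. Then $P$ is countable and closed in $u_n$, but contains a Cantor set in $v_n$.

FIN is exactly the logic needed for the interpolants of first-order formulas, and exactly what complementable automata can express. FP remains decidable and captures every invariant MSO property.

Our constructions give no practical complexity bounds. We also leave open whether FP has uniform interpolants, and whether Theorem 2 holds for fixed points without first-order parameters.
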